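# Competitive Selective Sampling on Arbitrary Streams, and the Price of Not Storing Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case analyses of selective sampling bound the number of mistakes, but do not say whether the queries were needed. We compare a sampler with the best one designed for the given inputs, which knows the whole stream but not its labels. Suppose this reference uses $K$ queries and makes at most $B$ mistakes on every labeling consistent with a class of Littlestone dimension $d$. We give one algorithm that, on every stream fixed in advance, makes $O(dB)$ mistakes with constant confidence and $O(Kd\log d\log B)$ expected queries, provided it may store examples and query them later. It also handles adversarial label errors, if the reference must tolerate a constant factor more of them. Neither loss can be improved in general, apart from the factor $\log d$. If labels must be requested on arrival, the noiseless query cost for fixed $d$ and $B\ge d$ becomes $\tilde\Theta(K^d)$ for the worst class. For linear classifiers with margin $\gamma$ in unbounded dimension, the exponent is $\Theta(1/\gamma^2)$. We do not claim computational efficiency for general classes.

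## 1 Introduction

Unlabeled data often arrive faster than anyone can annotate them. A selective sampler therefore predicts a label for every input and pays for the true label only occasionally. Cesa-Bianchi et al [9] and Crammer [11] analyzed such samplers on arbitrary sequences, with mistake bounds of the same form as under full supervision. Their query bounds, however, are sums of the algorithm's own query probabilities. They do not tell us whether another algorithm could have used far fewer labels. A bound that is uniform over streams cannot tell us either, since it is governed by the hardest stream.

We ask for a guarantee relative to the stream at hand. Our reference is a sampler whose designer saw all the inputs beforehand. It must make at most $B$ mistakes whichever member of the class labels them, and we let $K$ be the fewest queries with which this is possible. Can a single online algorithm come close to $K$ on every stream?

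The answer depends on the restriction that Crammer [11] uses to separate selective sampling from active learning, namely that an example cannot be put aside and queried later. We state the results for a class of Littlestone dimension $d$, constant confidence, and $d,B,K\ge2$.

- **With storage, the cost is linear in $K$.** One algorithm makes $O(dB)$ mistakes and $O(Kd\log d\log B)$ expected queries on every stream. Neither bound depends on the length of the stream. The result extends to $L$ adversarial label errors when the reference must tolerate $O(L)$ of them (Thm. 1).
- **Both losses are needed.** For some classes and streams, no algorithm avoids the factor $d$ in mistakes with a query bound depending only on $d,B,K$ (Thm. 3). For others, none avoids the factor $d\log B$ in queries (Thm. 4).
- **Without storage, the cost has degree $d$ in $K$.** For noiseless labels and fixed $d,B$, we achieve $O(K^d\log K)$ queries with $O(\log K)$ mistakes (Thm. 2). Some classes require $(K/d)^d/8$ queries, and linear classifiers with margin $\gamma$ require degree $\Omega(1/\gamma^2)$ (Thm. 5).

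The last lower bound holds even though the reference itself stores nothing. It applies to every query rule that decides on arrival, including all rules based on margin and confidence.

## 2 Problem Setting

A stream $x=(x_1,\dots,x_m)$ and labels $y\in\{\pm1\}^m$ are fixed before the run. On round $t$ the sampler receives $x_t$, predicts $\hat y_t$, and may then query.

- An *immediate* sampler may query only $y_t$.
- A *storing* sampler may query any of $y_1,\dots,y_t$.
- A sampler with *buffer $w$* keeps at most $w$ past examples available for querying from one round to the next.

All three may be randomized and may remember anything they have seen. We write $M$ for the number of mistakes over all rounds, and $Q$ for the number of queries.

The class $\mathcal H$ is a nonempty set of classifiers. They may be partial [2], and an undefined value counts as an error. We assume a deterministic *base learner* that, given all labels, makes at most $d\ge1$ mistakes on every sequence that some $h\in\mathcal H$ labels without error. On other sequences it predicts arbitrarily. The least possible mistake bound is the Littlestone dimension [21].

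The main example is the class $\mathcal H_\gamma$ of linear classifiers with $\|u\|\le1$ on the unit ball of a Hilbert space, undefined where $|u\cdot x|<\gamma$. The Perceptron gives $d\le1/\gamma^2$.

Let $Y_t^L$ be the set of labelings of $x_1,\dots,x_t$ on which some $h\in\mathcal H$ has at most $L$ errors. These sets are closed under taking prefixes. Changing $a$ labels of a member of $Y_t^L$ gives a member of $Y_t^{L+a}$.

**Definition.** For integers $B,L\ge0$, let $\mathrm{OPT}(x;B,L)$ be the least $K$ for which some storing sampler, which may depend on $x$,

1. never makes more than $K$ queries, and
2. for every $t$ and $y\in Y_t^L$, makes more than $B$ mistakes in the first $t$ rounds with probability at most $1/4$.

If there is no such sampler, $\mathrm{OPT}=\infty$.

Guarantees in expectation are covered too. If a sampler has at most $B$ expected mistakes and $K$ expected queries on all these labelings, stopping its queries at $8K$ shows that $\mathrm{OPT}(x;8B,L)\le8K$.

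The reference is charged for its worst labeling, because a reference tuned to the true labels cannot be matched. Take the class of singletons, and a stream that lists $N$ points once and then repeats each many times. For each target there is a sampler that verifies it with one query, and queries everything if the check fails. A sampler that does not know the target must search among $N$ points.

## 3 Algorithms

Both algorithms are built from phases. During a phase a fixed classifier $f$ predicts, and queries serve only to discover that $f$ is bad. We would like to place them where the reference sampler would if all its answers agreed with $f$. Its query probabilities depend on future inputs, so we cannot compute them. They do, however, satisfy covering constraints that are revealed online. We solve these constraints as they appear, which raises the query probabilities of past examples. We call the method RECAP, for REtroactive Covering And Prediction.

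Given $B$ and $L$, set

$$A=256L,\qquad \Delta=2B+A,\qquad c=\frac1{A+1},\qquad W=4\Delta+4 .$$

For a labeling $y$ of the first $t$ inputs, let $D(y)=\{i\le t: y_i\ne f(x_i)\}$. Alg. 1 maintains a weight $q_i$ for each index, and we write $q(S)=\sum_{i\in S}q_i$. A labeling $y\in Y_t^L$ is *open* if $q(D(y))<1/4$. Open labelings are those that the current weights might fail to distinguish from $f$.

**Algorithm 1** Weights for a classifier $f$

```
for t = 1, 2, ... do
  Receive x_t and set q_t = 0
  Step 1: while two open labelings y, y' differ in more than Δ places do
            for each i in D(y) ∪ D(y') with q_i < c:
              q_i = max{2 q_i, 1/W}
  Step 2: if some open labeling y has |D(y)| ≥ 2Δ + 2 then
            for each i in D(y):
              q_i = max{q_i, 1/W}
end for
```

Choices are made by a fixed rule. The weights are therefore nondecreasing deterministic functions of $f$ and the inputs, and use no labels. The cap $c$ prevents a few corrupted labels from carrying much weight.

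### 3.1 RECAP-store

The algorithm has parameters $n$ and $\lambda$. It keeps a weighted committee of copies of the base learner, each trained on its own sequence of examples. Initially there is one untrained copy of weight 1.

**Algorithm 2** One phase of RECAP-store

1. Let $f$ be the weighted majority vote of the committee. Predict with $f$ while the phase lasts.
2. Run Alg. 1 for $f$ from round 1 to the current round, and continue it after each new prediction.
3. Give each index $i$ a fresh unit-rate Poisson process $N_i$. Index $i$ holds $N_i(\lambda q_i)$ *tickets*. Query every index that holds a ticket.
4. A ticket on $i$ is a *hit* if $y_i\neq f(x_i)$. Order tickets by the round in which they are issued, then by index. As soon as there are $n$ hits, take the first $n$ and end the phase.
5. Replace each copy, of weight $\omega$, by $n$ copies, one per hit. If the copy classifies the hit correctly, the new copy is unchanged and has weight $\omega/n$. Otherwise it is trained on that example and has weight $\omega/(2n)$.

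The next phase starts in the same round. Phase number $6d$, if reached, never ends.

### 3.2 RECAP-now

Our immediate sampler is for $L=0$, and receives an upper bound $K$ on $\mathrm{OPT}(x;B,0)$. It cannot ask the questions of RECAP-store, so it tries all possible answers.

With $n=1$, the committee is a single copy and at most $d$ phases end. Once the Poisson processes are drawn, a run is determined by which ticket ends each phase. For $j\in\{1,\dots,T,\infty\}^d$, *expert $j$* simulates the run in which phase $k\le d$ ends at its $j_k$-th ticket, with the label opposite to $f$. The experts need no true labels, and there are $P=(T+1)^d$ of them.

RECAP-now gives an expert weight $2^{-e}$, where $e$ is its number of observed errors, and discards it once $e>2a$. It predicts by the weighted majority of the remaining experts. If they are not unanimous, it queries the current label with probability $\rho$. The parameters $T,a,\rho$ are set in Thm. 2.

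## 4 Analysis

Define

$$\kappa=4+\log_2\Big(1+\frac{2B}{A+1}\Big).$$

**Theorem 1.** *Let $\delta\in(0,1)$, and run RECAP-store with $n=\lceil48\ln(12d/\delta)\rceil$ and $\lambda=8n$. For every stream $x$ and every $y\in Y_m^L$, with probability at least $1-\delta$,*

$$M\le 11d\,(2B+256L+1).$$

*Moreover, for every labeling,*

$$\mathbb E[Q]\le 24dn\,\big(1+12\kappa\,\mathrm{OPT}(x;B,257L)\big).$$

We prove this in App. A.2, after three lemmas in App. A.1.

**Remark 1.** The algorithm knows neither $m$ nor OPT. If $m\ge257L$ and OPT is finite, then $B\ge128L$, because the first $257L$ labels may be fair coins. The mistake bound is then at most $11d(4B+1)$. If also $B=O(L)$, then $\kappa$ is a constant. For $L=0$ the two samplers face the same labelings.

**Remark 2.** For a finite class given as a list, the algorithm can run in time polynomial in $|\mathcal H|$, $m$ and $\log(1/\delta)$, with $d$ replaced by $\lceil\log_2|\mathcal H|\rceil$. We may assume $B,L\le m$. All weights in Alg. 1 are multiples of $1/W$, so for each pair of classifiers a dynamic program finds the required labelings. It tracks the two error counts, the two weights and the distance. The committee can be $\mathcal H$ itself, with each weight multiplied by the fraction of hits classified correctly. An update then at least halves the total weight, while in a good phase (App. A.2) the best classifier keeps at least $7/8$ of its own.

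**Theorem 2.** *Let $L=0$, $\delta\in(0,1)$ and $B'=(d+1)(4B+2)$. Run RECAP-now with*

$$\lambda=4\ln\frac{8d}\delta,\quad T=\lceil2\lambda(1+6\kappa K)\rceil,\quad a=\Big\lceil3\ln\frac{4P}\delta\Big\rceil,\quad \rho=\min\Big\{1,\frac a{B'}\Big\}.$$

*It never makes more than $(2a+1)(T+1)^d$ queries. If $\mathrm{OPT}(x;B,0)\le K$ and $y\in Y_m^0$, then $M=O(B'+a)$ with probability at least $1-\delta$.*

App. A.3 contains the proof. For fixed $d,B,\delta$, the bounds are $O(K^d\log K)$ queries and $O(\log K)$ mistakes.

## 5 Lower Bounds

Each bound uses a finite family of streams. The sampler may know the family, but not which member it faces. We call it *$M_0$-safe* if $\Pr[M>M_0]\le1/4$ for every stream in the family and every $y\in Y_m^0$. In all three theorems, the upper bound on OPT is attained by a deterministic immediate sampler.

The first result shows that no query budget depending only on $d$, $B$ and OPT removes the factor $d$ in mistakes.

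**Theorem 3.** *For every $d$ there is a class of Littlestone dimension at most $d$ with the following property. For all integers $B\ge2$ and $Q_0\ge1$, there is a family of streams with $\mathrm{OPT}(x;B,0)\le d$. Any storing sampler with $\mathbb E[Q]\le Q_0$ on all their noiseless labelings makes, on one of them, at least $d(B-1)/4$ mistakes with probability at least $1/2$.*

The second shows that no such mistake allowance removes the factor $d\log B$ in queries.

**Theorem 4.** *Let $d,r\ge1$ with $r\le2^d$, and let $B=2^r+d$. There is a class of Littlestone dimension at most $2d+1$ with the following property. For every $M_0$, there is a family of streams with $\mathrm{OPT}(x;B,0)\le2(d+r)$ on which every $M_0$-safe storing sampler has*

$$\mathbb E[Q]\ge dr(d+r)/8$$

*for some stream and noiseless labeling.*

When $d\le2^r$, the ratio to OPT is $\Omega(d\log B)$. The third result concerns storage.

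**Theorem 5.** *Fix any buffer size $w$ and any $M_0$. In each case below there is a family of streams on which every $M_0$-safe sampler with buffer $w$ obeys the stated bound, for some stream and noiseless labeling.*

*(a) For a class of Littlestone dimension at most $d$ and any integer $p\ge2$,*

$$\mathrm{OPT}(x;d,0)\le dp\qquad\text{and}\qquad\mathbb E[Q]\ge p^d/8 .$$

*(b) For $\mathcal H_\gamma$ in sufficiently high dimension, with $\ell=\lfloor1/(800\gamma^2)\rfloor\ge1$, $s=40\ell$, and any prime $p\ge s$,*

$$\mathrm{OPT}(x;3s,0)\le2sp\qquad\text{and}\qquad\mathbb E[Q]\ge p^{\ell}/8 .$$

Apps. A.4–A.6 give the three constructions.

**Remark 3.** Thms. 2 and 5 identify the exponent of $K$ without storage. It is $d$ for the worst class of dimension $d$, and $\Theta(1/\gamma^2)$ for $\mathcal H_\gamma$. On the streams of part (b), with $\gamma$ fixed, RECAP-store needs only $O(p)$ expected queries.

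## 6 Related Work

Label-efficient prediction [20, 10] trades mistakes for queries in the worst case over all streams. The samplers of Cesa-Bianchi et al [9] and Crammer [11] react to the data, without a comparison to the best possible number of queries. Explicit query bounds are known under stochastic label models [8, 13, 26], under a gap between experts [6], and for i.i.d. inputs [17]. Hanneke [16] determines the optimal first-order query complexity of agnostic active learning in the worst case over distributions. We know of no earlier guarantee, for general classes, relative to the best sampler for each adversarially ordered stream.

The closest results are for a fixed pool or a known distribution. Dasgupta [12] showed that greedy querying is competitive with the best strategy. Hegedüs [18] and Hellerstein et al [19] obtain a certificate by running an optimal learner on the answers of a majority vote, and Hanneke [15] brought this idea to active learning. Our Lemma 2 is a fractional version of their argument that holds for all prefixes at once. Price and Zhou [24] give a competitive agnostic active learner, and also let the reference face a constant factor more noise. In these works all inputs are available from the start, and no predictions are scored along the way.

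Sabato and Hess [25] compare pools with streams for i.i.d. inputs. Ben-David et al [3] study advance knowledge of the inputs under full supervision.

We also use several known tools. Step 1 of Alg. 1 is the multiplicative update for online covering [1, 5], whose dependence on the size of the constraints is studied in [14]. The committees follow weighted majority [22] and the splitting of learners in [7]. Building experts by guessing where a learner errs is due to Ben-David et al [4]. The set system in Thm. 5(b) is the polynomial design of Nisan and Wigderson [23].

## 7 Conclusion

For every class of finite Littlestone dimension, a sampler that may return to old examples competes with the best sampler designed for the given inputs. The price is a factor $O(d)$ in mistakes and $O(d\log d\log B)$ in queries. If it must decide on arrival, a linear dependence on the optimal number of queries can become a polynomial of degree $d$.

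Three questions remain. We do not know whether the factor $\log d$ is needed. Thm. 1 multiplies the whole mistake bound by $d$, and it would be stronger to multiply only the excess over the best classifier. Finally, we have no polynomial-time version for linear classifiers.

## A Proofs

We use the following Chernoff bounds for a Poisson or binomial variable $X$. If $\mathbb EX\le\mu$, then $\Pr[X>2\mu]\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X<\mu/2]\le e^{-\mu/8}$.

### A.1 Three lemmas

**Lemma 1.** *Let $y,y'$ be labelings of $x_1,\dots,x_t$ that differ in more than $2B$ places. Suppose that under each of them a sampler exceeds $B$ mistakes with probability at most $1/4$. Run it with answers from any labeling $z$. With probability at least $1/2$, by the end of round $t$ it queries an index where $y$ or $y'$ differs from $z$.*

*Proof.* Use the same coins for the runs on $z$, $y$ and $y'$. If there is no such query, the three runs make the same predictions. These predictions have more than $B$ errors against $y$ or against $y'$. That event has probability at most $1/4+1/4$. ∎

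**Lemma 2.** *Let $K=\mathrm{OPT}(x;B,L+A)<\infty$. For every classifier $f$ there is $p\in[0,c]^m$ with $\sum_ip_i\le2K$ such that*

$$p\big(D(y)\cup D(y')\big)\ge1$$

*for every $t$ and all $y,y'\in Y_t^L$ that differ in more than $\Delta$ places.*

*Proof.* Run the reference sampler, answering each query $i$ with $f(x_i)$. Let $\pi_i$ be the probability that $i$ is ever queried, so that $\sum_i\pi_i\le K$. Put $p_i=\min\{2\pi_i,c\}$.

Let $E=D(y)\cup D(y')$ and $F=\{i\in E:p_i=c\}$. If $|F|\ge A+1$, then $p(E)\ge1$. Otherwise, change both labelings to agree with $f$ on $F$. The results lie in $Y_t^{L+A}$, differ in more than $\Delta-A=2B$ places, and agree with $f$ outside $E\setminus F$. Lemma 1 gives $\pi(E\setminus F)\ge1/2$. Since $p_i=2\pi_i$ on $E\setminus F$, we get $p(E)\ge1$. ∎

**Lemma 3.** *For every $f$, each round of Alg. 1 terminates, and:*

*(a) $q_i<2c$ for all $i$;*

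*(b) at the end of each round, every open labeling has $|D(y)|\le2\Delta+1$;*

*(c) $\sum_iq_i\le\frac12+6\kappa\,\mathrm{OPT}(x;B,L+A)$.*

*Proof.* Part (a) holds because $1/W\le c$ and only weights below $c$ are doubled.

Consider an iteration of Step 1, and let $E=D(y)\cup D(y')$. Both labelings are open, so $q(E)<1/2$. Also $|E|\ge\Delta+1\ge1/c$. Hence some index of $E$ has weight below $c$ and is raised. After $j\ge1$ raises, a weight is at least $2^{j-1}/W$. So Step 1 raises each index at most $2+\log_2(cW)=\kappa$ times in the whole run. This proves termination.

For (b), suppose Step 2 acts on $y$. Step 1 has finished, so every open $y'$ is within distance $\Delta$ of $y$. Thus $D(y')$ contains at least $\Delta+2$ indices of $D(y)$. After the step, $q(D(y'))\ge(\Delta+2)/W>1/4$, and no open labeling remains. If Step 2 does not act, (b) is immediate.

Weights never decrease. So a labeling that is open at some point of round $t$ has a prefix that was open at the end of round $t-1$. This has two consequences. Step 2 acts at most once in the whole run. Also, by (b), every open labeling has $|D(y)|\le2\Delta+2$ at all times. Step 2 therefore adds at most $1/2$ to the total weight, and an iteration of Step 1 adds at most $q(E)+|E|/W\le3/2$.

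It remains to count the iterations. We may assume $K=\mathrm{OPT}(x;B,L+A)$ is finite, and take $p$ from Lemma 2. An index of $E$ that is not raised has $p_i\le c\le q_i$. These indices have total $p$-mass at most $q(E)<1/2$, so the raised indices have $p$-mass above $1/2$. Each index is raised at most $\kappa$ times, and $\sum_ip_i\le2K$. There are therefore at most $4\kappa K$ iterations, which gives (c). ∎

### A.2 Proof of Theorem 1

Condition on the history before a phase. This fixes $f$, and with it the run of Alg. 1 on the entire stream. The Poisson processes of the phase are independent of this run.

*Queries.* Each query is made on an index holding a ticket. By Lemma 3(c), the expected number of tickets in a phase is at most $8n(\frac12+6\kappa\,\mathrm{OPT}(x;B,257L))$. There are at most $6d$ phases, and the query bound follows.

*Good phases.* Let $y\in Y_m^L$. Choose $h\in\mathcal H$ whose set $Z$ of errors has size at most $L$. Call a phase *good* if both of the following hold, with tickets counted along the full run of Alg. 1.

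1. At the first round $t$, if any, that ends with $q(D(y_{1:t}))\ge1/4$, the set $D(y_{1:t})$ holds at least $n$ tickets.
2. Under the final weights, $Z$ holds at most $n/8$ tickets.

The first count is Poisson with mean at least $2n$. By Lemma 3(a), the second is Poisson with mean at most $8n\cdot2cL\le n/16$. A phase thus fails to be good with probability at most $e^{-n/4}+e^{-n/48}\le\delta/(6d)$. With probability at least $1-\delta$ all phases are good, and we assume so from now on.

*Number of phases.* On every hit, copies holding at least half of the weight are wrong. An update therefore multiplies the total weight by at most $3/4$.

Call a copy *clean* if it was trained on no index of $Z$. A copy is trained only on examples that it misclassifies, so a clean copy has at most $d$ training examples. Let

$$\Psi=\sum_{\text{clean copies}}\text{weight}\cdot2^{\text{number of training examples}}.$$

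Initially $\Psi=1$. For each hit outside $Z$, a clean copy has a clean child that contributes exactly $1/n$ of its parent's term. At least $7n/8$ of the hits are outside $Z$. After $J$ updates,

$$(7/8)^J\le\Psi\le2^d(3/4)^J .$$

Hence $J\le d\ln2/\ln(7/6)<4.5d$. Phase $6d$ is never reached, and there are at most $5.5d$ phases.

*Mistakes.* Let $t+1$ be the last round in which a given phase makes the prediction. If $t\ge1$, the phase had fewer than $n$ hits at the end of round $t$. Condition 1 and monotonicity imply that $y_{1:t}$ was then open. By Lemma 3(b), $f$ errs on at most $2\Delta+1$ of the first $t$ examples. The phase therefore makes at most $2\Delta+2$ mistakes, which is also true if $t=0$. Summing over phases gives $M\le11d(\Delta+1)$. ∎

### A.3 Proof of Theorem 2

Each query is made when the remaining experts disagree. It adds an observed error to at least one of them, and leaves at least one in place. An expert is discarded at $2a+1$ errors, so $Q\le(2a+1)P$.

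*Some expert is accurate.* Consider RECAP-store with $n=1$ on the true labels. Each update trains the single copy on a correctly labeled example that it misclassifies, so there are at most $d+1$ phases.

In a given phase, condition 1 of App. A.2 fails with probability at most $e^{-\lambda/4}$. By Lemma 3(c), the phase has more than $T$ tickets with probability at most $e^{-\lambda/3}$. The total failure probability is at most $4de^{-\lambda/4}=\delta/2$.

Outside this event, the run coincides with one of the experts. By the last paragraph of App. A.2, it makes at most $(d+1)(2\Delta+2)=B'$ mistakes. Fix the Poisson processes and this expert.

*The vote is accurate.* Draw a query coin for every round in advance. The observed errors of the accurate expert are dominated by a binomial variable with mean at most $\rho B'\le a$. It is thus discarded with probability at most $e^{-a/3}\le\delta/4$. Assume it is not discarded.

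Unanimous rounds then contribute at most $B'$ mistakes. Each observed mistake of the vote multiplies the remaining weight by at most $3/4$. That weight starts at $P$ and stays at least $2^{-2a}$. The number of observed mistakes is therefore at most

$$\frac{2a+\log_2P}{\log_2(4/3)}<8a .$$

A prediction is made before its query coin is used. So each mistake on a non-unanimous round is observed with probability $\rho$, independently of the past. The probability that $\lceil16a/\rho\rceil$ such mistakes occur with fewer than $8a$ observed is at most $e^{-2a}\le\delta/4$. Altogether, with probability at least $1-\delta$,

$$M\le B'+16\max\{a,B'\}+1 .$$

∎

In the remaining proofs, a *block* is a run of $b$ consecutive copies of one input. Classifiers described by their positive inputs are negative elsewhere.

### A.4 Proof of Theorem 3

*The class.* The inputs are integer sequences of length 1 to $d$. For $\alpha\in\mathbb N^d$, the classifier $h_\alpha$ is positive on the $d$ prefixes of $\alpha$. Predicting $-1$ except on known positives makes at most $d$ mistakes.

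*The streams.* Let $b=B-1$ and $N=8(4Q_0+1)$. The stream for $\alpha\in[N]^d$ has $d$ stages. Stage $k$ consists of one block of $(\alpha_1,\dots,\alpha_{k-1},j)$ for each $j\in[N]$.

*The reference.* The stream determines $\alpha_1,\dots,\alpha_{d-1}$. In stage $k<d$, provided all earlier answers were positive, the reference predicts $+1$ on the first copy of $(\alpha_1,\dots,\alpha_k)$. It queries that copy and repeats the answer through the block. Everywhere else it predicts $-1$.

Mistakes occur in only one stage: the first where the target departs from $\alpha$, or the last. There are at most $b+1=B$ of them, and fewer than $d$ queries.

*The lower bound.* Draw $\alpha$ uniformly and label its stream by $h_\alpha$. Stop the sampler's queries after $4Q_0$. This changes the run with probability at most $1/4$.

Fix the coins and $\alpha_1,\dots,\alpha_{k-1}$. Imagine running stage $k$ with negative answers on all its blocks. At most $4Q_0$ blocks are queried. If block $\alpha_k$ is not among them, the real stage coincides with the imagined one. It can then have fewer than $b/2$ mistakes only if $\alpha_k$ is the unique block predicted mostly positive.

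Stage $k$ therefore has fewer than $b/2$ mistakes with probability at most $(4Q_0+1)/N=1/8$. By Markov's inequality, with probability at least $3/4$ at least $d/2$ stages have $b/2$ mistakes or more. The original sampler thus makes at least $db/4$ mistakes with probability at least $1/2$. The same holds for some fixed $\alpha$. ∎

### A.5 Proof of Theorem 4

Let $R=d+r$. Fix a complete binary tree whose root-to-leaf paths have $r$ nodes.

*The class.* There are three kinds of inputs.

- A *key* is an integer sequence of length 1 to $d$.
- A *marker* $(\sigma,k,e)$ is indexed by a sequence $\sigma$ of length less than $d$, some $k\in[R]$, and a leaf $e$.
- A *test* $[\sigma,k,v]$ is indexed in the same way, with any node $v$ in place of the leaf.

For $|\sigma|\le d$, the classifier $h_\sigma$ is positive on the keys that are prefixes of $\sigma$. For $|\sigma|<d$, the classifier $h_{\sigma,k,v}$ is positive on those keys, on the test $[\sigma,k,v]$, and on the markers $(\sigma,k,e)$ with $e$ in the subtree of $v$.

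Consider predicting $-1$ except on known positives. This makes at most $d$ mistakes on keys. The first mistake on a marker or test reveals $\sigma$ and $k$, and leaves at most $r$ classifiers. Halving then makes at most $\log_2r\le d$ further mistakes. The dimension is thus at most $2d+1$.

*The streams.* Let $b=2M_0+1$, $Z=dRr$ and $N=8Z$. Draw $\alpha\in[N]^d$ uniformly, and let $\alpha^s$ be its prefix of length $s$. Stage $s=0,\dots,d-1$ lists, in order:

1. the keys $(\alpha^s,j)$ for $j\in[N]$;
2. all markers $(\alpha^s,k,e)$;
3. for each $k$, blocks of the tests $[\alpha^s,k,v_1],\dots,[\alpha^s,k,v_r]$, along an independent uniform root-to-leaf path.

The family consists of all possible outcomes.

*The reference.* It predicts $-1$ on keys and markers, at a cost of at most $d+2^{r-1}$ mistakes. In stages $s<d-1$ it queries the key $\alpha^{s+1}$, until the first negative answer. A positive answer implies that all tests of stage $s$ are negative. A negative answer implies that all tests of later stages are negative. So only one stage needs attention: the first with a negative answer, or else the last.

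In that stage it queries, for each $k$, the marker at the end of the $k$-th path. A test on that path can be positive only if this marker is, and this happens for at most one $k$. For that $k$, it queries the first copy of each of the $r$ blocks and repeats the answer. On all other test rounds it predicts $-1$. This adds at most one mistake. In total it makes at most $B$ mistakes and $d+R+r=2R$ queries.

*The lower bound.* Label the random stream by $h_\alpha$. Suppose an $M_0$-safe sampler has $\mathbb E[Q]<Z/8$, averaged over streams and coins.

Fix $(s,k,j)$, and consider the rounds up to the end of the block of $[\alpha^s,k,v_j]$. On these rounds, $h_\alpha$ and $h_{\alpha^s,k,v_j}$ differ exactly on that block, on the markers of $(\alpha^s,k)$ under $v_j$, and on the key $\alpha^{s+1}$. By Lemma 1, one of these is queried by then with probability at least $1/2$.

During stage $s$, the position of the key $\alpha^{s+1}$ can be learned only by querying the keys of that stage. It is therefore queried in stage $s$ with probability at most $\Pr[Q>Z]+Z/N\le1/4$. Say that a query *serves* $(s,k,j)$ if it is made by the end of that block, and lies in the block or on one of those markers. Each of the $Z$ triples is served with probability at least $1/4$.

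A query to a test serves at most one triple. Now consider a query to a marker of $(\alpha^s,k)$. Let $v_{j'}$ be the last node of that path shown so far, with $j'=1$ if none has been shown. The query can serve only triples with $j\ge j'$. It serves $(s,k,j)$ with conditional probability at most $2^{j'-j}$, since the rest of the path is still uniform.

Each query thus serves at most two triples in conditional expectation. Hence $2\,\mathbb E[Q]\ge Z/4$, a contradiction. Some stream therefore has $\mathbb E[Q]\ge Z/8$. ∎

### A.6 Proof of Theorem 5

*The common argument.* Both constructions use a set $\Phi$ of size $k$, and $G=k+4w$ groups of markers. The stream first lists the markers of all groups, once each. Then, for one group $g$, it gives a block of length $b=2M_0+1$ for each $\varphi\in\Phi$. The family consists of these $G$ streams.

There is a noiseless *null labeling*, negative on all markers and blocks. For each $\varphi$ there is another noiseless labeling, which differs from it only on block $\varphi$ and on some markers of group $g$.

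Draw $g$ and $\varphi$ uniformly, and run an $M_0$-safe sampler on the null labeling. By Lemma 1, it queries block $\varphi$ or a marker of group $g$ with probability at least $1/2$.

The run is independent of $\varphi$, so the first event has probability at most $\mathbb E[Q]/k$. The second requires that, when the markers end, some marker of group $g$ has been queried or is in the buffer. Up to that point the run is independent of $g$, so this has probability at most $(\mathbb E[Q]+w)/G$. Therefore

$$\frac12\le\frac{\mathbb E[Q]}k+\frac{\mathbb E[Q]+w}{k+4w}\le\frac{2\,\mathbb E[Q]}k+\frac14 .$$

So $\mathbb E[Q]\ge k/8$ for some $g$. It remains to realize this structure and to bound OPT.

*Part (a).* The markers are triples $(g,j,v)$ with $j\in[d]$ and $g,v\in\mathbb N$. The block inputs are pairs $(g,\varphi)$ with $\varphi\in\mathbb N^d$. The class contains the all-negative classifier and, for each $(g,\varphi)$, the classifier positive on $(g,\varphi)$ and on the $d$ markers $(g,j,\varphi_j)$.

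Predict $+1$ only when the past labels force it. Each mistake reveals $g$ and at least one new coordinate of $\varphi$, so the dimension is at most $d$.

The stream uses $v\in[p]$ and $\Phi=[p]^d$, so $k=p^d$. The reference predicts $-1$ on all markers, making at most $d$ mistakes, and queries the $dp$ markers of group $g$. A block is positive exactly when all its $d$ markers are, so there are no further mistakes.

*Part (b).* We use inputs of norm at most $\sqrt2$, classifiers with $\|u\|^2\le10s$, and margin 1. Multiplying the inputs by $\gamma\sqrt{10s}$ and dividing $u$ by $\sqrt{10s}$ gives exactly $\mathcal H_\gamma$. The scaled inputs lie in the unit ball because $20s\gamma^2\le1$.

Take orthonormal vectors $e_0$ and $e_{g,j,v}$, for $j\in[s]$ and $v\in\mathbb F_p$. Let $\Phi$ be the polynomials over $\mathbb F_p$ of degree less than $\ell$, so $k=p^\ell$. The stream begins with the extra input $e_0$. The markers and block inputs are

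$$z_{g,j,v}=e_{g,j,v}-e_0,\qquad x_{g,\varphi}=\frac1s\sum_{j=1}^s z_{g,j,\varphi(j)} .$$

Two distinct blocks share at most $\ell-1$ of their $s$ markers.

The null labeling is given by $u=2e_0$. The alternative for $\varphi$ is given by

$$u=2e_0+3\sum_{j=1}^s e_{g,j,\varphi(j)},\qquad\|u\|^2=4+9s\le10s .$$

This vector has value 2 on $e_0$, and value 1 on its own markers and block. It has value $-2$ on other markers, and at most $-2+3\ell/s\le-1$ on other blocks. The common argument therefore applies.

For the reference, let $u$ be any vector with $\|u\|^2\le10s$ that labels the current prefix with margin 1. The reference queries $e_0$. By symmetry assume the answer is positive, so $u\cdot e_0\ge1$. A positive marker then has $u\cdot e_{g,j,v}\ge2$, so there are at most $2.5s$ positive markers. The reference predicts $-1$ on all markers, and queries the $sp$ markers of group $g$.

Suppose block $\varphi$ is positive, and let $J\subseteq[s]$ index its positive markers. Each of its other markers has value at most $-1$. Hence

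$$s\le\sum_{j=1}^s u\cdot z_{g,j,\varphi(j)}\le\sum_{j\in J}u\cdot e_{g,j,\varphi(j)}-s\le\sqrt{10s|J|}-s ,$$

which gives $|J|\ge0.4s$. Call a block a *candidate* if at least $0.4s$ of its markers are positive. Eight candidates would together contain at least $3.2s-28(\ell-1)>2.5s$ positive markers, so there are at most seven.

The reference queries the first copy of each candidate and repeats the answer. It predicts $-1$ on the other blocks. It makes at most $sp+8\le2sp$ queries and at most $2.5s+8\le3s$ mistakes. ∎
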